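# Exact detectability limits for layer aggregation in multiplex networks with ferromagnetically correlated communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The layers of a multiplex network are often merged even though their communities differ. We determine the effect on detectability for a fixed number $L$ of two-community layers, of arbitrary densities and bounded signal-to-noise ratios, when the labels of a node across layers follow a zero-field ferromagnetic Ising law. This class contains independent strata, noisy copies, temporal chains and hierarchies. Consider any rule that aggregates each node pair separately and satisfies a sign condition, which holds for summing or thresholding disjoint groups of assortative layers. We prove that an explicit spectral radius $\Lambda$ gives its exact detectability limit: a polynomial-time method that knows the parameters succeeds for $\Lambda>1$, and no method succeeds for $\Lambda\le1$. For layers of equal density and strength, the plain sum of a suitable subset retains the multiplex value of $\Lambda$ up to a factor $\mathcal O(\log^3L)$, and there are examples in which every such sum loses a factor of order $\log L$.

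---

Relational data often arrive as several networks on one set of nodes [1], and a common first step is to combine them. Taylor, Shai, Stanley and Mucha [2] studied how this step affects community detection when all layers come from one stochastic block model (SBM). Using random matrix theory, they found that summing $L$ layers lowers the detectability limit by a factor $L^{-1/2}$, and that a well-placed threshold preserves this scaling. They asked when and how layers should be aggregated, and they proposed correlated layers and layers arranged in strata [3] as the next cases.

In those cases aggregation involves a tradeoff. Merging related layers adds their signals, while merging unrelated layers turns each into noise for the other. The aggregate is an SBM with as many as $2^L$ blocks [4], and linear stability does not in general determine detectability in such models. The Kesten–Stigum stability threshold [5] is exact for two symmetric blocks [6], and also for three [7,8], but it can be crossed when there are more blocks [9,10].

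Exact multilayer limits are known for layers that share one partition [11]. For differing partitions, Ghasemian et al. [12] predicted the limit for temporal networks, and Yang, Lin and Sen [13] analyzed multilayer and dynamic models with diverging degrees. The closest result is due to Gong, Huang and Li [14]. They settled the bounded-degree case, with covariates, when the partitions are independent noisy copies of one hidden partition. All of these works observe the layers separately. Aggregation has also been studied spectrally for small communities that occupy only some layers [15].

Here we find the exact limit for general ferromagnetic dependence between the partitions and for a broad class of aggregation rules. One formula covers complete aggregation, partial aggregation and no aggregation, in both sparse and dense networks. We then use it to decide when aggregation is lossless and to bound its cost otherwise. Complete proofs are in the Supplemental Material.

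We first specify the model. Each node $i\in\{1,\dots,N\}$ independently receives a label vector $\sigma_i=(\sigma_i^1,\dots,\sigma_i^L)\in\{\pm1\}^L$ with law $\pi$. Both $L$ and $\pi$ are fixed as $N\to\infty$. We call $\pi$ *ferromagnetic* if it is the law of $(s_{v(1)},\dots,s_{v(L)})$, where $s$ is a finite Ising system with

$$P(s)\propto\exp\Big(\sum_{u<v}J_{uv}s_us_v\Big),\qquad 0\le J_{uv}<\infty .$$

The sites $v(l)$ may repeat, so layers can share a partition. Other sites may be hidden. The matrix $C_{lk}=\mathbb E[\sigma_i^l\sigma_i^k]$ records the similarity of the partitions.

Given the labels, all edges are independent, and $A^{(l)}_{ij}=1$ with probability $\rho_l+\frac12\Delta_l\sigma_i^l\sigma_j^l$. The parameters $\rho_l\in(0,1)$ and $\Delta_l$ may depend on $N$. We assume throughout that the ratios

$$\lambda_l=\frac{N\Delta_l^2}{4\rho_l(1-\rho_l)}$$

stay bounded. A layer observed alone has its detectability limit at $\lambda_l=1$.

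An *aggregation rule* maps $(A^{(1)}_{ij},\dots,A^{(L)}_{ij})$ to a value $Y_{ij}$ in a finite set. The same rule is used for every pair. It may depend on $N$ and may be randomized independently across pairs. Only $Y$ is observed. The communities are *detectable* if, for some estimator $\hat x(Y)\in\{\pm1\}^N$, the overlap

$$\mathbb E\max_l\Big|\frac1N\sum_i\hat x_i\sigma_i^l\Big| \tag{1}$$

stays bounded away from zero. They are *undetectable* if it tends to zero for every estimator.

Let $\mathbb P_0$ be the null model in which every $\Delta_l$ is set to zero. For a single node pair, define

$$\xi_l=\frac{\Delta_l\,(A^{(l)}-\rho_l)}{2\rho_l(1-\rho_l)},\qquad a_l(Y)=\mathbb E_0[\xi_l\mid Y],\qquad M_{lk}=N\,\mathbb E_0[a_la_k]. \tag{2}$$

Thus $M$ is the Fisher information matrix that survives aggregation. Its scalar version is familiar from low-rank estimation [16]. Writing $\circ$ for the entrywise product, we set

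$$\Lambda=\text{spectral radius of the map }\;Q\mapsto C\,(M\circ Q)\,C \tag{3}$$

on $L\times L$ matrices. We say that the *sign condition* holds if $M$ has no negative entry, or if every entry of $C$ is $0$ or $1$.

**Theorem 1.** *Fix $L$ and a ferromagnetic law $\pi$, and let the $\lambda_l$ be bounded.*

*(a) If $\liminf\Lambda>1$, the communities are detectable by a randomized algorithm that knows the parameters and uses polynomially many arithmetic operations. If also $M$ has nonnegative entries and $C$ has positive entries, any prescribed $l$ can replace the maximum in Eq. (1).*

*(b) Assume the sign condition. If $\limsup\Lambda\le1$, the communities are undetectable. If $\limsup\Lambda<1$, then also no test based on $Y$ distinguishes the model from $\mathbb P_0$ with vanishing error.*

The sign condition covers the usual procedures. Suppose that all $\Delta_l\ge0$, and choose any disjoint groups of layers. Report, for each group, a nondecreasing function of its sum or any monotone Boolean function of its layers. Then $M$ has no negative entry. For independent strata, where $C$ has entries $0$ and $1$, every rule is covered. The condition cannot simply be dropped: the Supplemental Material gives an example without it in which a test succeeds at arbitrarily small $\Lambda$.

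We now evaluate Eq. (3) for layers with common parameters $\rho$, $\Delta$ and $\lambda$. Let $\mu(\cdot)$ denote the largest eigenvalue. Without aggregation, $M=\lambda I$. If we observe only the sum of a set $U$ of layers, then $M$ equals $\lambda/|U|$ on $U\times U$ and vanishes elsewhere. With $C_U$ the corresponding submatrix of $C$, this gives

$$\Lambda_{\rm full}=\lambda\,\mu(C\circ C),\qquad \Lambda_U=\lambda\,\frac{\mu(C_U)^2}{|U|}. \tag{4}$$

The detectability equation for the sum of all layers is therefore

$$N\mu(C)\,\Delta=\sqrt{4NL\rho(1-\rho)}. \tag{5}$$

Identical partitions have $\mu(C)=L$, which recovers Eq. (6) of Ref. [2]. For $S$ independent strata of equal size, $\mu(C)=L/S$. In that case the sum improves on a single layer exactly when $S<\sqrt L$.

Thresholding the sum at $\tilde L$ makes every entry of $M$ equal to $N\Delta^2b^2/[4\hat\rho(1-\hat\rho)]$. Here $b=P[\mathrm{Bin}(L-1,\rho)=\tilde L-1]$ and $\hat\rho=P[\mathrm{Bin}(L,\rho)\ge\tilde L]$. The limit becomes

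$$N\mu(C)\,b\,\Delta=\sqrt{4N\hat\rho(1-\hat\rho)}. \tag{6}$$

Partial aggregation is also explicit. Let the partitions be noisy copies of a hidden one, with $C_{lk}=r$ for $l\ne k$, and sum the layers in groups of size $g$. Then

$$\Lambda=\lambda\left[Lr^2+2r(1-r)+\frac{(1-r)^2}{g}\right]. \tag{7}$$

The full sum improves on one layer exactly when $r>1/(1+\sqrt L)$. For an unaggregated temporal chain, $C_{lk}=r^{|l-k|}$, Eq. (4) tends to $\lambda(1+r^2)/(1-r^2)$ as $L$ grows, in agreement with Ref. [12].

We next ask when aggregation costs nothing. Call a maximal set of layers with almost surely identical partitions a *class*, and let $\mathbf 1_c$ be the indicator vector of class $c$. Put $D=\mathrm{diag}(\lambda_l)$. Every rule satisfies $0\preceq M\preceq D$, and the unaggregated multiplex has $M=D$.

**Theorem 2.** *Let $\pi$ be ferromagnetic, and let all entries of $C$ and all $\lambda_l$ be positive. For any $0\preceq M\preceq D$ we have $\Lambda(M)\le\Lambda(D)$. Equality holds if and only if $\mathbf 1_c^T(D-M)\mathbf 1_c=0$ for every class $c$.*

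By Eq. (2), the last quantity is $N$ times the null mean squared error in predicting $\sum_{l\in c}\xi_l$ from $Y$. A lossless rule must therefore keep the total score of each distinct partition, however similar the partitions are. Nevertheless, one well-chosen sum is never far from optimal.

**Theorem 3.** *There is an absolute constant $K_0$ such that, for every $L\ge2$, every ferromagnetic $\pi$ and layers with common $\rho$ and $\Delta$,*

$$\max_U\Lambda_U\ \ge\ \frac{\Lambda_{\rm full}}{K_0(\ln L)^3}. \tag{8}$$

*For every $L\ge2$ there is a ferromagnetic $\pi$ with $\max_U\Lambda_U\le9\Lambda_{\rm full}/\ln L$.*

The choice of $U$ matters. The best single layer loses a factor $L$ when the partitions are identical, and the sum of all layers loses a factor $L$ when they are independent.

The main new step in the proofs is an inequality for two dependent copies of a ferromagnet. Let $\sigma$ and $\tau$ each have law $\pi$, with any joint distribution, and let $M$ have nonnegative entries. Then their mutual information satisfies

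$$\sum_{l,k}M_{lk}\big(\mathbb E[\sigma^l\tau^k]\big)^2\ \le\ 2\Lambda\,I(\sigma;\tau). \tag{9}$$

The conditional second-moment method of Ref. [10] reduces undetectability to a comparison of this kind. That method usually stops short of the stability threshold, but Eq. (9) shows that here it reaches it. We derive Eqs. (8) and (9) from a correlation inequality of Ding, Song and Sun [17] by revealing labels one at a time. The algorithm is a matrix-weighted version of the self-avoiding-walk estimator of Hopkins and Steurer [18].

In summary, Eq. (3) reduces the comparison of aggregation rules in this model to an eigenvalue computation. Several questions remain. Our limits take $N\to\infty$ before $L$ grows, and they concern two balanced communities per layer. With several independent strata, Theorem 1 locates the point at which the first stratum becomes detectable, but not the later transitions. The correct power of $\ln L$ in Eq. (8) lies between one and three.

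---

# Supplemental Material

Below, $K$ and $c$ are positive constants that do not depend on $N$ and may change between lines. For vectors and matrices, $|\cdot|$ and the square-root sign act entrywise, while $C^{1/2}$ is the matrix square root. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm.

## Inequalities for Ferromagnetic Labels

We use the following published fact. In a finite ferromagnetic Ising system with arbitrary external fields $h$, of either sign,

$$0\le\tfrac12\big(\mathbb E_h[s_v\mid s_u=1]-\mathbb E_h[s_v\mid s_u=-1]\big)\le\mathbb E_{h=0}[s_us_v]. \tag{S1}$$

The lower bound is the FKG inequality [19]. The upper bound is Theorem 1.1 of Ref. [17] with the boundary condition placed at $u$. By taking limits of fields, both bounds remain valid after conditioning on other spins.

Equation (S1) has two consequences. First, let $\psi(h)=\ln\mathbb E_\pi e^{h^T\sigma}$, which is nonnegative by Jensen's inequality. Its Hessian is the covariance of $\sigma$ in the field $h$. The covariance of $s_u$ and $s_v$ is the middle term of Eq. (S1) times $\mathrm{Var}_h(s_u)\le1$. Hence $0\le\nabla^2\psi\le C$ entrywise, and Taylor's formula gives

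$$\psi(h+w)\le\psi(h)+w^T\nabla\psi(h)+\tfrac12|w|^TC|w|. \tag{S2}$$

This is strict when $w^T\sigma$ is not constant. Indeed, $w^T\nabla\psi(h+tw)$ is then strictly increasing in $t$. For all but one $t$, some $l$ therefore has $w_l\ne0$ and $\partial_l\psi\ne0$, and for this $l$ we have $\partial_l^2\psi=1-(\partial_l\psi)^2<C_{ll}$.

Second, reveal the coordinates of $\tau\sim\pi$ in an order $l_1,\dots,l_L$. Let $m_t$ be the conditional mean of $\tau$ after $t$ steps, and let $\delta_t=m_t-m_{t-1}$. Then $\delta_t^k=(\tau^{l_t}-m_{t-1}^{l_t})\beta_k$, where $\beta_k$ depends only on the past and $0\le\beta_k\le C_{l_tk}$. In particular, all entries of $\delta_t$ have one sign. Together with orthogonality of martingale increments, this gives

$$|\delta_t||\delta_t|^T=\delta_t\delta_t^T,\qquad \mathbb E(\delta_t^k)^2\le C_{l_tk}^2,\qquad \sum_t\mathbb E\,\delta_t\delta_t^T=C. \tag{S3}$$

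**Lemma 1.** *For every real $L\times L$ matrix $W$,*

$$\mathbb E_{\tau\sim\pi}\,\psi(W\tau)\le\tfrac12\big\langle|W|,\,C|W|C\big\rangle .$$

*The inequality is strict unless $\sigma^TW\tau=0$ for all $\sigma,\tau$ in the support of $\pi$.*

*Proof.* Apply Eq. (S2) with $h=Wm_{t-1}$ and $w=W\delta_t$. The linear term has mean zero. Since $C$ has nonnegative entries and $|w|\le|W||\delta_t|$, the first identity in Eq. (S3) gives

$$|w|^TC|w|\le\delta_t^T|W|^TC|W|\delta_t .$$

Take expectations and sum over $t$, using $m_0=0$, $m_L=\tau$ and the last identity in Eq. (S3). This proves the inequality.

Suppose that $\sigma^TW\tau\ne0$ for some $\sigma,\tau$ in the support. Since $\tau=\sum_t\delta_t$, with positive probability some increment makes the odd function $\sigma\mapsto\sigma^TW\delta_t$ nonzero, and hence nonconstant. Equation (S2) is strict at that step. ∎

For $W$ of rank one, the bound follows from Newman's Gaussian inequality [20]. The use of Ref. [17] to bound covariances in all fields appears in Ref. [21], and martingales that reveal coordinates are developed in Ref. [22].

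Now let $M$ have nonnegative entries. The map $G\mapsto\sqrt M\circ\big(C(\sqrt M\circ G)C\big)$ is self-adjoint and has the same nonzero eigenvalues as the map in Eq. (3). Its quadratic form at $|G|$ is therefore at most $\Lambda\|G\|_F^2$, and Lemma 1 yields

$$\mathbb E_\tau\,\psi\big((\sqrt M\circ G)\tau\big)\le\tfrac12\Lambda\|G\|_F^2. \tag{S4}$$

For a coupling of $\sigma\sim\pi$ and $\tau\sim\pi$, put $R=\mathbb E[\sigma\tau^T]$ and $\mathcal E(R)=\sum_{l,k}M_{lk}R_{lk}^2$. The Gibbs variational inequality, applied conditionally on $\tau$, gives

$$I(\sigma;\tau)\ge\langle W,R\rangle-\mathbb E\psi(W\tau).$$

Choosing $W=t\,M\circ R$ with $t>0$, we obtain $I\ge(t-\Lambda t^2/2)\,\mathcal E(R)$, with strict inequality if $\mathcal E(R)>0$. Optimizing $t$ proves Eq. (9). Taking $t=1$, and noting that $R\ne0$ forces $I>0$, we also obtain

$$I(\sigma;\tau)>\tfrac12\mathcal E(R)\qquad\text{whenever }\Lambda\le1\text{ and }R\ne0. \tag{S5}$$

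## Undetectability for $\Lambda\le1$

We prove Theorem 1(b). For a pair of nodes with labels $\sigma$ and $\tau$, the likelihood ratio of the $L$ layers against $\mathbb P_0$ is $\prod_l(1+\xi_l\sigma^l\tau^l)$. The likelihood ratio of the aggregate is therefore

$$\ell(Y;\sigma,\tau)=\sum_{S\subseteq\{1,\dots,L\}}a_S(Y)\,\sigma^S\tau^S,\qquad a_S=\mathbb E_0\Big[\prod_{l\in S}\xi_l\Bigm|Y\Big], \tag{S6}$$

where $\sigma^S=\prod_{l\in S}\sigma^l$. Under $\mathbb P_0$ the $\xi_l$ are independent and centered, with $|\xi_l|\le1$ and variance $\lambda_l/N$. Thus, for $S\ne\emptyset$,

$$|a_S|\le1,\qquad\mathbb E_0a_S=0,\qquad\mathbb E_0a_S^2\le KN^{-|S|}. \tag{S7}$$

For a full labeling $\boldsymbol\sigma$, let $Z_{\boldsymbol\sigma}=\prod_{i<j}\ell(Y_{ij};\sigma_i,\sigma_j)$. For two labelings, let $R_{ST}=N^{-1}\sum_i\sigma_i^S\tau_i^T$, and let $R$ be the matrix of these overlaps for singletons. Applying $1+x\le e^x$ to each node pair gives

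$$
\begin{aligned}
\mathbb E_0[Z_{\boldsymbol\sigma}Z_{\boldsymbol\tau}]
&\le\exp\Big(\tfrac12\sum_{S,T\ne\emptyset}\mathbb E_0[a_Sa_T]\,(N^2R_{ST}^2-N)\Big)\\
&\le K\exp\Big(\tfrac N2\mathcal E(R)+K\sqrt N\sum_{|S|+|T|=3}R_{ST}^2\Big).
\end{aligned}\tag{S8}
$$

We may assume that $M$ has nonnegative entries. To see this, suppose instead that $C$ has entries $0$ and $1$. Then $R$ is constant on each block $c\times c'$ of classes, and the nonzero eigenvalues in Eq. (3) are the nonzero numbers among $\mathbf 1_c^TM\mathbf 1_{c'}$. Replace $M$ on each block by the constant $\Lambda/(|c||c'|)$. This preserves $\Lambda$ and can only increase $\mathcal E(R)$, so Eq. (S8) remains valid.

*Estimation.* It suffices to work along subsequences on which $M$ converges. The limit has $\Lambda\le1$. Let $\boldsymbol\sigma$ be the true labeling, and let $\boldsymbol\tau$ be a conditionally independent sample from the posterior given $Y$. Fix $\varepsilon>0$. Let $\mathcal B$ be the event that $\|R\|_F\ge\varepsilon$ and that the empirical laws of both labelings are within $N^{-1/3}$ of $\pi$.

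Let $Z$ be the prior average of $Z_{\boldsymbol\sigma}$. The triple $(\boldsymbol\sigma,\boldsymbol\tau,Y)$ has density $Z_{\boldsymbol\sigma}Z_{\boldsymbol\tau}/Z$ with respect to $\pi^N\otimes\pi^N\otimes\mathbb P_0$. Also $\mathbb P(Z\le1/N)\le1/N$. Hence

$$\mathbb P(\mathcal B)\le\frac1N+N\,\mathbb E_{\pi^N\otimes\pi^N}\big[\mathbf 1_{\mathcal B}\,\mathbb E_0Z_{\boldsymbol\sigma}Z_{\boldsymbol\tau}\big].$$

There are polynomially many joint empirical laws $\alpha$, and each has probability at most $\exp[-N\,\mathrm{KL}(\alpha\|\pi\otimes\pi)]$. Every limit point of the laws allowed by $\mathcal B$ is a coupling of $\pi$ with itself that has $R\ne0$. For such a coupling the divergence equals the mutual information. Equation (S5) and compactness give

$$\mathrm{KL}(\alpha\|\pi\otimes\pi)-\tfrac12\mathcal E(R)\ge c$$

on $\mathcal B$ for large $N$. By Eq. (S8), $\mathbb P(\mathcal B)\le N^{-1}+e^{-cN+\mathcal O(\sqrt N)}$.

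Both labelings have law $\pi^N$, so the conditions on their empirical laws hold with probability tending to one. It follows that $R\to0$ in probability. For any estimator and any $l$, Cauchy–Schwarz now gives

$$\mathbb E\Big(\frac1N\sum_i\hat x_i\sigma_i^l\Big)^2\le\Big(\frac1{N^2}\sum_{i,j}\mathbb E\big(\mathbb E[\sigma_i^l\sigma_j^l\mid Y]\big)^2\Big)^{1/2}=(\mathbb ER_{ll}^2)^{1/2}\to0 .$$

*Testing.* Choose $p>1$ with $p^2\limsup\Lambda<1$. Let $\mathcal T$ be the set of labelings whose empirical law is at most $p\pi$ pointwise. Its prior probability tends to one. Let $G$ have independent standard normal entries, and set $W=\sqrt{pM/N}\circ G$. For $\boldsymbol\tau\in\mathcal T$, the inequality $\psi\ge0$ and Eq. (S4) give

$$\mathbb E_{\boldsymbol\sigma}\,e^{pN\mathcal E(R)/2}=\mathbb E_G\exp\sum_i\psi(W\tau_i)\le\mathbb E_G\,e^{p^2\Lambda\|G\|_F^2/2}\le K .$$

If $|S|+|T|=3$, one of the two sets has odd size. Under $\pi^N\otimes\pi^N$, the overlap $R_{ST}$ is then an average of independent fair signs, so $\mathbb E\exp(K'\sqrt NR_{ST}^2)\to1$ for every fixed $K'$.

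By Hölder's inequality and Eq. (S8), the function $Z'=\mathbb E_{\boldsymbol\tau}[\mathbf 1_{\mathcal T}Z_{\boldsymbol\tau}]$ satisfies $\mathbb E_0Z'^2\le K$. Every event $\mathcal A$ determined by $Y$ therefore has $\mathbb P(\mathcal A)\le o(1)+K\,\mathbb P_0(\mathcal A)^{1/2}$. The two errors of a test cannot both vanish. ∎

## Detection for $\Lambda>1$

We prove Theorem 1(a). Let $v_l$ be the $l$th column of $C^{1/2}$, and define

$$P_l=v_lv_l^T,\qquad B(Y)=\sum_la_l(Y)P_l,\qquad \Phi(Q)=N\,\mathbb E_0[BQB]=\sum_{l,k}M_{lk}P_lQP_k .$$

We have $\Phi(Q)=C^{1/2}\big(M\circ(C^{1/2}QC^{1/2})\big)C^{1/2}$. Thus $\Phi$ is self-adjoint and has the same nonzero eigenvalues as the map in Eq. (3), so its norm is $\Lambda$.

The map $\Phi^j$ is completely positive, so its norm with respect to the matrix operator norm is attained at $I$. Hence $\|\Phi^j(I)\|\ge\Lambda^j$. The matrix $\sum_lP_l=C$ dominates a positive multiple of the projection onto its range, and $\Phi$ sends that projection to $\Phi(I)$. Consequently, for every even $n$, some $l$ satisfies

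$$\langle P_l,\Phi^nP_l\rangle=\|\Phi^{n/2}P_l\|_F^2\ge c\Lambda^n . \tag{S9}$$

If $M$ has nonnegative entries, the left side expands into nonnegative terms. Each depends on $l$ only through four entries of $C$. If $C$ also has positive entries, Eq. (S9) therefore holds for every $l$.

Let $n$ be the least even integer with $\Lambda^{n/2}\ge N$, so that $n=\mathcal O(\log N)$. Fix $l$ as in Eq. (S9).

**Lemma 2.** *Let $\Pi$ be the ordered product of the matrices $B(Y_e)$ along a self-avoiding path from $u$ to $u'$ with $1\le j\le n$ edges. Then*

$$\big\|\mathbb E[\Pi\mid\sigma_u,\sigma_{u'}]\big\|_F\le K(\Lambda/N)^j,\qquad \mathbb E\big[\|\Pi\|_F^2\mid\sigma_u,\sigma_{u'}\big]\le K(\Lambda^{3/2}/N)^j,$$

$$N^j\,\mathbb E\big[\sigma_u^l\sigma_{u'}^l\,v_l^T\Pi v_l\big]=\langle P_l,\Phi^jP_l\rangle+o(\Lambda^j).$$

*Proof.* On $L^2(\pi;\mathbb R^L)$ define

$$(\mathcal Ug)(\sigma)=N\,\mathbb E_\tau\mathbb E_0\big[\ell(Y;\sigma,\tau)B(Y)g(\tau)\big].$$

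Edges are independent given the labels, so $N^j\mathbb E[\Pi\mid\sigma_u,\sigma_{u'}]$ is the kernel of $\mathcal U^j$ with respect to $\pi$.

Expand $\ell$ using Eq. (S6). The empty set contributes zero. Sets with $|S|\ge2$ contribute $\mathcal O(N^{-1/2})$ by Eq. (S7). Singletons contribute $\mathcal J\Phi\mathcal J^*$, where $(\mathcal JQ)(\sigma)=QC^{-1/2}\sigma$ and the inverse is taken on the range of $C$. The map $\mathcal J^*\mathcal J$ is right multiplication by the projection onto that range, so it fixes $P_l$ and the range of $\Phi$. It follows that

$$\|\mathcal U^j-\mathcal J\Phi^j\mathcal J^*\|\le(\Lambda+KN^{-1/2})^j-\Lambda^j=o(\Lambda^j).$$

Since $\pi$ is fixed and has finite support, kernel entries are bounded by a constant times the operator norm. This proves the first claim. The third follows from $(\mathcal JP_l)(\sigma)=\sigma^lv_l$.

For the second claim, define an operator on matrix-valued functions by

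$$(\mathcal VQ)(\sigma)=N\,\mathbb E_\tau\mathbb E_0\big[\ell(Y;\sigma,\tau)\,B\,Q(\tau)B\big].$$

It preserves the pointwise semidefinite order because $\ell\ge0$. If $Q$ is constant, the singleton terms vanish because $\mathbb E\tau=0$. Equation (S7) then gives $\mathcal VQ=\Phi(Q)+\mathcal O(N^{-1/2}\|Q\|)$.

Take $Q_0=\sum_{i\ge0}\Lambda^{-5i/4}\Phi^i(I)$. Then $I\preceq Q_0\preceq KI$ and $\Phi(Q_0)\preceq\Lambda^{5/4}Q_0$. Hence $\mathcal VQ_0\preceq\Lambda^{3/2}Q_0$ for large $N$, and

$$N^j\,\mathbb E\big[\|\Pi\|_F^2\mid\sigma_u\big]=\mathrm{tr}\,(\mathcal V^jI)(\sigma_u)\le K\Lambda^{3j/2}.$$

Conditioning also on $\sigma_{u'}$ costs at most a constant factor. ∎

Fix a node $u$. For $u'\ne u$, define

$$F_{u'}=N\Lambda^{-n}\sum_\gamma w_\gamma,\qquad w_\gamma=v_l^T\Pi_\gamma v_l .$$

The sum is over self-avoiding paths of length $n$ from $u$ to $u'$ in the complete graph. There are $(1+o(1))N^{n-1}$ of them. Lemma 2 and Eq. (S9) give $\mathbb E[F_{u'}\sigma_u^l\sigma_{u'}^l]\ge c$.

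To bound the second moment, take two paths $\gamma$ and $\gamma'$, and cut $\gamma'$ wherever it visits a node of $\gamma$. Each piece is either an edge of $\gamma$ or a *detour*, whose edges and interior nodes lie outside $\gamma$. If there are $s$ shared edges and $t$ detours, then $\gamma'$ has $n-s-t$ nodes outside $\gamma$.

Call the ordered list of detour lengths and endpoint positions on $\gamma$ the *shape* of the pair. A shape is realized by at most $N^{2n-1-s-t}$ pairs, and the shapes are counted as follows.

- For $t=0$ there is one shape, and it has $s=n$.
- For $t=1$ the shared edges form an initial and a final segment, so at most $s+1$ shapes have $s$ shared edges.
- For $t\ge2$ there are at most $(n+1)^{3t}$ shapes.

Condition on the labels of $u$, $u'$ and all detour endpoints. These nodes split $\gamma\cup\gamma'$ into at most $3t+1$ conditionally independent segments. Each segment is entirely shared or entirely unshared. Expand the matrix products at the cut points, which gives at most $K^{t+1}$ terms. Apply the first bound of Lemma 2 to unshared segments and the second to shared segments. The result is

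$$|\mathbb E\,w_\gamma w_{\gamma'}|\le K^{t+1}(\Lambda/N)^{2(n-s)}(\Lambda^{3/2}/N)^s .$$

Summing over shapes gives

$$\frac{N^2}{\Lambda^{2n}}\sum_{\gamma,\gamma'}|\mathbb E\,w_\gamma w_{\gamma'}|\le\frac{KN}{\Lambda^{n/2}}+K\sum_{s\ge0}\frac{s+1}{\Lambda^{s/2}}+N\sum_{t\ge2}\Big(\frac{K(n+1)^3}{N}\Big)^t\le K. \tag{S10}$$

In particular, $\mathbb EF_{u'}^2\le K$.

As in Ref. [18], color coding [23] makes the computation polynomial. Color the nodes independently with $n+1$ colors. A given path receives distinct colors with probability $q\ge e^{-n-1}$. Dynamic programming sums over all such paths in $\mathcal O(2^nN^2)$ matrix operations. Divide this sum by $q$, and average over $\lceil1/q\rceil$ independent colorings. Each path then has a random weight with mean one and second moment at most two. By Eq. (S10), both moment bounds on $F_{u'}$ persist.

Finally, choose $\hat x_{u'}\in\{\pm1\}$ at random with mean $F_{u'}\mathbf 1\{|F_{u'}|\le T\}/T$, where $T=2K/c$. Then

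$$\mathbb E[\hat x_{u'}\sigma_u^l\sigma_{u'}^l]\ge\frac{c-K/T}{T}=\frac c{2T}.$$

Averaging over $u'$ bounds the overlap with layer $l$ away from zero. ∎

## The Sign Condition

Suppose that all $\Delta_l\ge0$ and that disjoint groups of layers are aggregated separately. The groups are independent under $\mathbb P_0$, so $M$ is block diagonal. Within a group it suffices to show that each $a_l$ is nondecreasing in the group's output, because nondecreasing functions of one real variable have nonnegative covariance.

For a monotone Boolean output this follows from the FKG inequality. For the sum, let $q_j$ be the probability that the other layers of the group sum to $j$. Given that the total is $j$, the odds of $A^{(l)}=1$ are $\rho_lq_{j-1}/[(1-\rho_l)q_j]$. These odds are nondecreasing in $j$, since sums of independent Bernoulli variables have log-concave laws. A nondecreasing function of the sum merges consecutive values of $j$, which preserves this monotonicity.

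We now show that Theorem 1(b) can fail without the sign condition. Take $L=2$, $\rho_1=\rho_2=\frac12$, $\Delta_1=-\Delta_2=\sqrt{\lambda/N}$ and $P(\sigma^1\ne\sigma^2)=\varepsilon$. Observe $Y=A^{(1)}+A^{(2)}-1$. Then $a_1=-a_2=\Delta_1Y$ and $\Lambda=2\lambda\varepsilon(1-\varepsilon)$. Choose $\lambda$ so that $\Lambda$ equals any prescribed number in $(0,1)$.

For $w\in\{0,\pm1\}^N$ whose support $V$ has $1\le|V|\le2\varepsilon N$, put

$$T(w)=\frac1{N-|V|}\sum_{i\notin V}\frac2{|V|}\Big(\sum_{j\in V}Y_{ij}w_j\Big)^2 .$$

Under $\mathbb P_0$ the terms are independent and uniformly subexponential, with mean one. Bernstein's inequality gives $\mathbb P_0[T(w)>1+\Lambda/2]\le e^{-c\Lambda^2N}$, with $c$ absolute for $\varepsilon\le\frac14$. There are $\exp[\mathcal O(\varepsilon\ln(1/\varepsilon))N]$ choices of $w$. For small $\varepsilon$, with high probability none exceeds this level.

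In the planted model, the choice $w_j=(\sigma_j^1-\sigma_j^2)/2$ gives $T(w)\to1+2\lambda\varepsilon\ge1+\Lambda$ in probability. Thus $\max_wT(w)$ is a test with vanishing error.

## The Cost of Aggregation

*Proof of Theorem 2.* For any $M\succeq0$, the map $\Phi$ is completely positive. By the Perron–Frobenius theorem for positive maps, it has a positive semidefinite eigenvector with eigenvalue $\Lambda$. Hence

$$\Lambda(M)=\max_{Q\succeq0,\ \|Q\|_F=1}\langle M,H\circ H\rangle,\qquad H=C^{1/2}QC^{1/2}.$$

The matrix $H\circ H$ is positive semidefinite and is constant on blocks of classes. This proves $\Lambda(M)\le\Lambda(D)$. If $\mathbf 1_c^T(D-M)\mathbf 1_c=0$ for all $c$, then $(D-M)\mathbf 1_c=0$ for all $c$, and equality follows.

Conversely, suppose that equality holds. A maximizer $Q$ for $M$ then also maximizes for $D$, and $\langle D-M,H\circ H\rangle=0$. The eigenvector equation for $D$ reads

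$$\Lambda H=C\,\mathrm{diag}(\lambda_lH_{ll})\,C .$$

Since $C$ has positive entries and $H\neq0$, every $H_{ll}$ is positive. Restricted to one layer from each class, $C$ is positive definite, because distinct Ising spins have full joint support. The same restriction of $H$ is therefore positive definite, and so is that of $H\circ H$ by Schur's product theorem. Thus the range of $H\circ H$ contains every $\mathbf 1_c$. Two positive semidefinite matrices with zero inner product have orthogonal ranges, so $(D-M)\mathbf 1_c=0$. ∎

*Proof of Theorem 3.* Let $\kappa=\max_U\mathbf 1_U^TC\mathbf 1_U/|U|^{3/2}$. By Eq. (4), $\max_U\Lambda_U\ge\lambda\kappa^2$. We bound $\mu(C\circ C)$ in terms of $\kappa^2$ in three steps.

The first step is a Nash-type inequality, obtained by a standard level-set argument (compare Ref. [24]). Let $w\ne0$ have nonnegative entries. The set $U_s=\{l:w_l>s\}$ has size at most $\min(\|w\|_1/s,\ \|w\|_2^2/s^2)$. Write $w=\int_0^\infty\mathbf 1_{U_s}ds$ and split the integral at $s=\|w\|_2^2/\|w\|_1$. This gives

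$$(w^TCw)^{1/2}\le\sqrt\kappa\int_0^\infty|U_s|^{3/4}ds\le6\big(\kappa\|w\|_1\|w\|_2\big)^{1/2}. \tag{S11}$$

For the second step, fix a set $U$ of $n$ layers and put $F^2=\sum_{l,k\in U}C_{lk}^2$. The labels in $U$ again have a ferromagnetic law. Reveal them in a uniformly random order, and let $\delta_t\in\mathbb R^U$ be the increments of their conditional mean. Equations (S3) and (S11) give

$$F^2=\sum_t\mathbb E\,\delta_t^TC_U\delta_t\le36\kappa\sum_t\big(\mathbb E\|\delta_t\|_1^2\big)^{1/2}\big(\mathbb E\|\delta_t\|_2^2\big)^{1/2}. \tag{S12}$$

Because $l_t$ is uniform on $U$, Eq. (S3) also gives $\mathbb E\|\delta_t\|_2^2\le F^2/n$.

The entries of $\delta_t$ share a sign, so $\|\delta_t\|_1$ is the absolute value of the martingale increment for the total $\sum_{l\in U}\tau^l$. Hence $\sum_{t>T}\mathbb E\|\delta_t\|_1^2$ is the least mean squared error in predicting that total from $T$ revealed labels. The rescaled sample mean has error at most $n^2/T$. By Cauchy–Schwarz,

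$$\sum_{T<t\le2T}\big(\mathbb E\|\delta_t\|_1^2\big)^{1/2}\le n .$$

The term $t=1$ is also at most $n$. Summing over $T=1,2,4,\dots$ in Eq. (S12) yields

$$F\le36\kappa\,(2+\log_2L)\sqrt n. \tag{S13}$$

For the third step, let $x$ be a nonnegative unit eigenvector for the largest eigenvalue of the positive semidefinite matrix $C\circ C$. Order the layers so that $x_1\ge\dots\ge x_L$, and set $x_{L+1}=0$. Write $x=\sum_n(x_n-x_{n+1})\mathbf 1_{\{1,\dots,n\}}$. The triangle inequality and Eq. (S13) give

$$\mu(C\circ C)^{1/2}\le36\kappa(2+\log_2L)\sum_nx_n\big(\sqrt n-\sqrt{n-1}\big)\le36\kappa(2+\log_2L)\sqrt{1+\ln L}.$$

This proves Eq. (8).

For the last assertion, let the labels be conditionally independent noisy copies of one spin, with correlations $r_l=l^{-1/4}$ to that spin. This law is ferromagnetic, and $C_{lk}=r_lr_k$ for $l\ne k$. Therefore $\mu(C\circ C)\ge\sum_lr_l^4\ge\ln L$. For every $U$, on the other hand,

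$$\mu(C_U)\le1+\sum_{l\in U}r_l^2\le3\sqrt{|U|}.$$

By Eq. (4), $\Lambda_U\le9\lambda\le9\Lambda_{\rm full}/\ln L$. ∎
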